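# Pathwise Attention Cannot Beat Sampling for Smooth Conditionally Gaussian Filters, Unless the Observation Volatility Has Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Filterformer of Horvath, Kratsios, Limmer and Yang reads an observation path in two ways: it samples the path, and it measures its uniform distance to trainable reference paths. We ask how many samples one reference path is worth on the trajectories that the observation process actually produces. For conditionally Gaussian systems with smooth path-dependent coefficients, the answer depends on the observation volatility. If the volatility is a function of time and the current observation, a reference path is worth at most a constant number of samples. Apart from a trivial case, the optimal 2-Wasserstein error from $n$ readings then has exact order $n^{-1/2}$ or $n^{-1}$ in probability, according to the curl of the Kalman gain. The lower bound holds for every decoder and for arbitrary adaptive hard-attention heads. In particular, it extends the Clark–Cameron bound to algorithms that observe extrema, their locations, hitting times and drawdowns. If the volatility has memory, the conclusion can fail completely. We exhibit a smooth, uniformly elliptic system for which one reference path and one sample achieve any accuracy, while $n$ samples incur an error of order at least $1/n$.

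## 1 Introduction

Stochastic filtering estimates a hidden signal $X$ from a noisy observation path $Y$. A numerical filter can retain only finitely many measurements of this path, and their choice limits its accuracy however they are processed afterwards. Classical schemes retain samples. The *Filterformer* of [1] also retains the distances $\|Y-z^{(j)}\|_\infty$ to a dictionary of reference paths. Each distance is a non-linear function of the whole trajectory, so it might carry far more information than a sample.

The guarantees of [1] concern certain finite-dimensional compact sets of paths, on which the size of the encoder does not depend on the accuracy. They do not compare the two kinds of measurement under the law of $Y$. This leads to the question: *"How many samples is one reference path worth?"*

We study it for the conditionally Gaussian systems of [2, Chapter 12]:

$$
\begin{aligned}
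dX_t&=(a_0+a_1X_t)\,dt+b_1\,dW^{(1)}_t+b_2\,dW^{(2)}_t,\\
dY_t&=(A_0+A_1X_t)\,dt+B_1\,dW^{(1)}_t+B_2\,dW^{(2)}_t.
\end{aligned}\tag{1}
$$

Here $W^{(1)},W^{(2)}$ are independent Brownian motions, and the coefficients depend on $(t,Y_{[0,t]})$.

**Connections to the Clark–Cameron Bound.** The exponents $1/2$ and $1$ are classical for sampling. Clark and Cameron [3] identified them for stochastic differential equations, and Picard [4] obtained order one for filters with independent noises. The role of Lévy area in filtering is explained in [5].

Lower bounds for stochastic differential equations have since been proved for adaptive samples [6, 7] and, in the case of Lévy area, for linear functionals of the path [8]. Related limits for sparsely observed neural controlled differential equations appear in [9]. In all these works each measurement is linear. Adaptive samples can approximate a Brownian extremum very quickly [10], but this does not reduce our question to theirs: a decoder may use every digit of a distance, and a reference path may have structure at arbitrarily fine scales. Theorem 2 shows that this difference matters. We know of no earlier lower bound that allows exact, adaptively chosen extremal measurements.

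**Main Result.** When the observation volatility has no memory, $n$ adaptive hard-attention heads achieve no better order of accuracy than $n$ equispaced samples, and we determine this order (Theorem 1). All other coefficients may have memory, including delays. When the volatility has memory, a single reference path can replace arbitrarily many samples (Theorem 2).

**Technical Contributions.** We build the observation path from two conditionally independent copies, choosing between them by a fair bit on each cell of a grid. A hard-attention head, however irregular, can then be evaluated by reading a bounded expected number of bits. The filter depends approximately additively on the unread bits, so the Erdős–Littlewood–Offord inequality [11] prevents its prediction.

Several ingredients have precedents. Resampling bridges is the coupling-of-noise technique [12, 13], and the reduction to fair bits goes back to the Kolmogorov–Rogozin inequality [14]. That max-pooling and hard attention depend on few inputs underlies [15, 16]. Our evaluation procedure is the usual scan of a decision list [17].

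### 1.1 Organization of Paper

Sections 2 and 3 describe the systems and the models. Section 4 states the results and derives Theorem 1 from three propositions. Section 5 gives examples, and Section 6 discusses the scope of the results. The remaining proofs are in Section 7. Appendix A states the classical facts that we use.

## 2 The Setting

Let $Y$ take values in $\mathbb R^d$, and let $\mathcal C=\{y\in C([0,T],\mathbb R^d):y_0=0\}$ carry the uniform norm. For vectors and matrices, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the largest absolute entry. Write $b\circ B=b_1B_1^\top+b_2B_2^\top$, and define $b\circ b$ and $B\circ B$ likewise.

### 2.1 Regularity Conditions on the Partially-Observed System

The *memory* $M=M(y)$ of a path is the solution of

$$
\dot M_t=\Gamma(t,M_t,u_t),\qquad M_0=0,\qquad u_t=\int_{[0,t]}\nu(ds)\,y_{t-s}.
$$

Here $\nu$ is a finite matrix-valued signed measure, $\Gamma$ is smooth, and $\partial_M\Gamma$ is bounded. Atoms of $\nu$ produce delays, so $(Y,M)$ need not be Markovian.

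**Assumption 1.**

1. $Y_0=0$, and $X_0\sim\mathcal N(\mu_0,\Sigma_0)$ is independent of the noises, with $\Sigma_0$ positive definite.
2. Each coefficient in (1) is a smooth function of $(t,y_t,M_t(y))$.
3. *The volatility has no memory:* $B\circ B=q(t,y_t)$, where $q$ is uniformly positive definite and is bounded together with each of its derivatives.
4. System (1) has a continuous solution on $[0,T]$, and $\pi_t:=\mathbb P(X_t\in\cdot\mid\mathcal F^Y_t)$ equals $\mathcal N(\mu_t,\Sigma_t)$, where

$$
\begin{aligned}
d\mu_t&=(a_0+a_1\mu_t)\,dt+H\,[dY_t-(A_0+A_1\mu_t)\,dt],\\
\dot\Sigma_t&=a_1\Sigma_t+\Sigma_ta_1^\top+b\circ b-HqH^\top,\qquad H=(b\circ B+\Sigma_tA_1^\top)q^{-1}.
\end{aligned}\tag{2}
$$

Condition 4 is the conclusion of [2, Theorems 12.6 and 12.7], on which [1] also rests. We write $F=(\mu_T,\Sigma_T)\in\mathbb R^D$.

### 2.2 The Three Regimes

The state $S_t(y)=(t,M_t,\Sigma_t)$ is defined for every $y\in\mathcal C$ (Section 7.1). The gain is a smooth function $H(x,S)$, evaluated at $(y_t,S_t)$. Denoting its columns by $H_k$, define its *curl* by

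$$
\Omega_{jk}(x,S)=\partial_{x_j}H_k(x,S)-\partial_{x_k}H_j(x,S).
$$

If $\Omega(y_t,S_t(y))=0$ for all $t$ and $y$, then $F$ has a continuous version on $\mathcal C$ (Lemma 3). Its derivative in directions $v$ with $v_T=0$ has the form $\int_0^T\rho_t(y)v_t\,dt$, for a bounded *response kernel* $\rho(y)$. Every system therefore belongs to exactly one row of Table 1.

**Table 1.** The regimes, their active sets and their exponents.

| Regime | Condition | Active set $E\subseteq\mathcal C$ | $\alpha$ |
|---|---|---|---|
| Curved | The curl is non-zero along some path | $\{y:\Omega(y_t,S_t(y))\ne0\text{ for some }t\}$ | $1/2$ |
| Flat | The curl vanishes along all paths, $\rho\not\equiv0$ | $\{y:\rho(y)\neq0\text{ in }L^\infty\}$ | $1$ |
| Trivial | The curl vanishes along all paths, $\rho\equiv0$ | — | — |

## 3 The Model

### 3.1 The Filterformer

At time $T$, a Filterformer [1] with reference paths $z^{(1)},\dots,z^{(N_{\rm ref})}$ and query times $t_1,\dots,t_{N_{\rm time}}$ operates in three phases.

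*Phase 1.* It computes the weights

$$
\operatorname{Softmax}\Big(A\operatorname{ReLU}\big(B(\|y-z^{(j)}\|_\infty)_j+b\big)+a\Big)
$$

and the matrix $U(y_{t_1},\dots,y_{t_{N_{\rm time}}})^\top+V$. It multiplies each row by the corresponding weight and applies a linear map to the result. Here $A,B,a,b,U,V$ are trainable parameters.

*Phase 2.* A multi-layer perceptron (MLP) maps this encoding to a vector $v$. We allow any activation, such as ReLU, for which MLPs approximate continuous functions uniformly on compact sets.

*Phase 3.* It projects $v$ to a point $p$ of the simplex and returns $\mathcal N(\sum_jp_jm_j,\sum_jp_j\Sigma^{(j)})$, with trainable means $m_j$ and covariances $\Sigma^{(j)}$.

### 3.2 Adaptive Hard Attention

Our lower bound covers a much larger class.

**Definition 1.** A *head of order $r$* is an upper semicontinuous score $\varphi:[0,T]^r\times(\mathbb R^d)^r\to\mathbb R$. Its *answer* on a path $y$ is $(\tau,y_{\tau_1},\dots,y_{\tau_r})$, where $\tau$ is the lexicographically least maximizer of

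$$
(s_1,\dots,s_r)\mapsto\varphi(s_1,\dots,s_r,y_{s_1},\dots,y_{s_r}).
$$

An *$(n,r)$-scheme* evaluates $n$ heads of order $r$ in succession. Each score may depend arbitrarily on the earlier answers. From the answers it produces a probability measure $\hat\pi(y)$ with finite second moment. We require only that $y\mapsto\hat\pi(y)$ be measurable.

The score $|x-z_s|$ yields $\|y-z\|_\infty$, and the score $-|s-t|$ yields $y_t$. Thus a Filterformer is an $(N_{\rm ref}+N_{\rm time},1)$-scheme. The score $-\operatorname{dist}((s,x),J)$ yields the first hitting time of a closed space-time set $J$, if it is hit. For a scalar path, $(x_1-x_2)_+\mathbf 1_{\{s_1\le s_2\}}$ yields the maximal drawdown.

## 4 Main Results

**Theorem 1 (Attention Has the Same Order as Sampling).** *Let Assumption 1 hold. In the curved and flat regimes, $\mathbb P(Y\in E)>0$, and for every $r\ge1$ and $\delta\in(0,1)$ there are $c,C>0$ such that the following hold for all $n\ge1$.*

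*(i) Every $(n,r)$-scheme satisfies*

$$
\mathbb P\big(Y\in E,\ \mathcal W_2(\pi_T,\hat\pi(Y))\le c\,n^{-\alpha}\big)\le\delta .
$$

*(ii) Some Filterformer that uses only $n$ equispaced samples satisfies*

$$
\mathbb P\big(\mathcal W_2(\pi_T,\hat\pi(Y))\le C\,n^{-\alpha}\big)\ge1-\delta .
$$

*In the trivial regime, $\pi_T$ is a function of $Y_T$.*

Part (i) extends to randomized schemes by conditioning on the seed, and it gives lower bounds for every moment of the error. Choosing $\delta<\mathbb P(Y\in K\cap E)$ gives the following consequence for uniform approximation.

**Corollary 1.** *In the curved and flat regimes, let $K\subseteq\mathcal C$ be Borel with $\mathbb P(Y\in K\cap E)>0$. There is $c_K>0$ such that every Filterformer whose $\mathcal W_2$-error is at most $\varepsilon$ almost everywhere on $K$ has*

$$
N_{\rm ref}+N_{\rm time}\ge c_K\,\varepsilon^{-1/\alpha},
$$

*whatever its depth, width and weights.*

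The condition on the volatility cannot be dropped. Let $T=3$ and $\lambda(x)=1/(1+e^{-x})$. Choose smooth functions $w,\chi:[0,3]\to[0,1]$ such that $w$ is supported in $[0,1]$ and equals $1$ on $[1/3,2/3]$, while $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,3]$. Consider the scalar system

$$
M_t=\int_0^tw(s)Y_s\,ds,\qquad dX_t=\chi'(t)M_t\,dt,\qquad dY_t=\sqrt{1+\chi(t)\lambda(M_t)}\,dW_t,\tag{3}
$$

with $Y_0=0$ and an independent $X_0\sim\mathcal N(0,1)$. It satisfies Assumption 1, except that $q$ depends on $M_t$.

**Theorem 2 (One Reference Path Can Replace Arbitrarily Many Samples).** *Consider (3), and let $\delta\in(0,1)$.*

*(i) For every $\varepsilon>0$, some Filterformer with $N_{\rm ref}=N_{\rm time}=1$ satisfies $\mathbb P(\mathcal W_2(\pi_T,\hat\pi(Y))\le\varepsilon)\ge1-\delta$.*

*(ii) There is $c>0$ such that, for every $n\geq 1$, every estimator $\hat\pi$ based on $n$ samples at deterministic times satisfies $\mathbb P(\mathcal W_2(\pi_T,\hat\pi(Y))\le c/n)\le\delta$.*

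### 4.1 Proof Overview

The law of $Y$ is equivalent to the law $\mathbb Q$ of the Markov diffusion $dY_t=q(t,Y_t)^{1/2}dW_t$, $Y_0=0$ (Lemma 1). We work under $\mathbb Q$, and use the same symbol on extensions of the probability space.

Fix $m\geq 1$ and set

$$
h=T/m,\qquad t_i=ih,\qquad I_i=[t_{i-1},t_i],\qquad \mathcal G_m=\sigma(Y_{t_1},\dots,Y_{t_m}).
$$

Given $\mathcal G_m$, the pieces $Y|_{I_i}$ are independent. Let $Y^0,Y^1$ be conditionally independent copies of $Y$ given $\mathcal G_m$. For $\omega\in\{0,1\}^m$, let $Y^\omega$ equal $Y^{\omega_i}$ on $I_i$. For each $\omega$, the pair $(Y^\omega,Y^{1-\omega})$ has the law of $(Y^0,Y^1)$. We take $\omega$ uniform and independent of both copies.

The first proposition concerns the model alone.

**Proposition 1 (Heads Read Few Bits).** *Fix the paths $Y^0,Y^1$ and an $(n,r)$-scheme. There is a decision tree that computes $\omega\mapsto\hat\pi(Y^\omega)$ and reads at most $r2^{r+1}n$ bits, with probability at least $1-e^{-n/4}$.*

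The other two concern the filter. Rescale the $i$-th piece as $\xi_s=h^{-1/2}(Y_{t_{i-1}+hs}-Y_{t_{i-1}})$, $s\in[0,1]$, and define

$$
\zeta_i=\int_0^1\xi_s\,ds\quad\text{(flat)},\qquad
\zeta_i=\Big(\tfrac12\int_0^1\big(\xi^j\,d\xi^k-\xi^k\,d\xi^j\big)\Big)_{j<k}\quad\text{(curved)}.
$$

Let $E_R=E\cap\{\|y\|_\infty\le R\}$.

**Proposition 2 (Additive Expansion).** *In the curved and flat regimes, for each $R>0$ there is $F^R\in L^2(\mathbb Q)$, equal to $F$ almost surely on $\{\|Y\|_\infty\le R\}$, such that*

$$
\|F^R-F_m\|_{L^2(\mathbb Q)}=o(h^\alpha),\qquad F_m=g_m+h^{\alpha+1/2}\sum_{i=1}^m\Lambda_{m,i}\,\zeta_i,\tag{4}
$$

*with $\mathcal G_m$-measurable vectors $g_m$ and matrices $\Lambda_{m,i}$. The step process equal to $\Lambda_{m,i}$ on $I_i$ converges in $L^2(dt\otimes\mathbb Q)$ to a process $\Lambda(Y)$, and $\int_0^T|\Lambda_t(y)|^2dt>0$ for $y\in E_R$. Moreover,*

$$
\|F^R-\mathbb E_{\mathbb Q}[F^R\mid\mathcal G_m]\|_{L^2(\mathbb Q)}=O(h^\alpha),\tag{5}
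$$

*and the eigenvalues of the covariance component of $F^R$ lie in a deterministic compact subset of $(0,\infty)$.*

Write $\Delta_i=\Lambda_{m,i}(\zeta_i(Y^1)-\zeta_i(Y^0))$.

**Proposition 3 (Many Bits Matter).** *For all $R,\delta>0$ there are $\gamma,\eta>0$ such that, for all large $m$,*

$$
\mathbb Q\big(Y^\omega\in E_R,\ \#\{i:|\Delta_i|_\infty\ge\eta\}<\gamma m\big)\le\delta .
$$

**Proof of Theorem 1.** The trivial regime is covered by Lemma 3. In the other regimes $E$ is non-empty, and it is open by Lemmas 2 and 3. Hence $\mathbb P(Y\in E)>0$ by Lemma 1. By absolute continuity, it suffices to prove (i) and (ii) under $\mathbb Q$ for every $\delta$.

*Lower bound.* Choose $R$ with $\mathbb Q(\|Y\|_\infty>R)\le\delta$, take $\gamma,\eta$ from Proposition 3, and set $m=\lceil r2^{r+2}n/\gamma\rceil$. Let $\hat F$ consist of the mean and covariance of $\hat\pi$.

Fix a pair $(Y^0,Y^1)$ for which at least $\gamma m$ indices satisfy $|\Delta_i|_\infty\ge\eta$. Condition on a leaf of the tree in Proposition 1 at which at most $r2^{r+1}n\le\gamma m/2$ bits have been read. Then $\hat F(Y^\omega)$ is fixed, and the unread bits are independent and uniform.

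At least $\gamma m/2$ unread indices satisfy $|\Delta_i|_\infty\ge\eta$. For at least $\gamma m/(2D)$ of them, the same coordinate of $\Delta_i$ has modulus at least $\eta$. Also,

$$
F_m(Y^\omega)=F_m(Y^0)+h^{\alpha+1/2}\sum_i\omega_i\Delta_i .
$$

Apply (A1) to that coordinate. For every $\varepsilon>0$, the conditional probability that $|F_m-\hat F|_\infty\le2\varepsilon h^\alpha$ is at most

$$
\Big(1+\frac{4\varepsilon}{\eta\sqrt h}\Big)\sqrt{\frac{2D}{\gamma m}}
=\sqrt{\frac{2D}{\gamma m}}+\frac{4\varepsilon}{\eta}\sqrt{\frac{2D}{\gamma T}} .
$$

Adding the exceptional events gives

$$
\begin{aligned}
\mathbb Q\big(Y\in E_R,\ |F-\hat F|_\infty\le\varepsilon h^\alpha\big)
\le{}&\delta+\frac{4\varepsilon}{\eta}\sqrt{\frac{2D}{\gamma T}}\\
&+\sqrt{\frac{2D}{\gamma m}}+e^{-n/4}+\mathbb Q\big(|F^R-F_m|_\infty>\varepsilon h^\alpha\big).
\end{aligned}
$$

Choose $\varepsilon$ so that the second term is at most $\delta$. The last three terms do not depend on the scheme, and by (4) their sum is at most $\delta$ for all $n\geq n_0$.

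By (A4), $|F-\hat F|_\infty\le C_R\mathcal W_2(\pi_T,\hat\pi)$ whenever $\|Y\|_\infty\le R$ and $\mathcal W_2(\pi_T,\hat\pi)\le1$. Since $h$ has order $1/n$, this proves (i) for $n\ge n_0$, with $4\delta$ in place of $\delta$. A scheme with fewer heads is also an $(n_0,r)$-scheme, so decreasing $c$ covers all $n$.

*Upper bound.* Take $m=n$, and return the Gaussian measure with parameters $\mathbb E_{\mathbb Q}[F^R\mid\mathcal G_n]$. By (5), Chebyshev's inequality and (A4), its error is at most $Cn^{-\alpha}$ outside an event of probability $2\delta$. By Lemma 5, Filterformers using the same samples approximate this estimator arbitrarily well in probability. ∎

## 5 Examples

**Lévy area.** Let $Y$ be a planar Brownian motion and $dX=Y^1dY^2$. Then $\pi_T=\mathcal N(\mu_0+\int_0^TY^1dY^2,\Sigma_0)$ and $H=(0,x_1)$. Thus $\Omega_{12}=1$ and $E=\mathcal C$. Theorem 1 shows that $n$ adaptively chosen extrema, hitting times or drawdowns cannot estimate Lévy area to order $o(n^{-1/2})$.

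**Curvature without correlated noise.** Let $X$ be constant in time, and let $dY^1=dW^1$ and $dY^2=X\sin(Y^1)\,dt+dW^2$. Then $\Omega_{12}=\Sigma\cos x_1$, which is non-zero at time $0$. Again $E=\mathcal C$ and $\alpha=1/2$.

**The benchmark of [1].** In its experiments, $d=1$, $A_1=0$, and the signal drift is $a_0+\bar aM_tX_t$, where

$$
M_t=\int_{(t-\varkappa)\vee0}^te^{t-s}Y_s\,ds .
$$

This memory corresponds to $\Gamma=M+u$ and $\nu=\delta_0-e^\varkappa\delta_\varkappa$. The conditional variance is $\Sigma_T=\Sigma_0\exp(2\bar a\int_0^TM_t\,dt)$, and its response kernel at time $s$ is $2\bar a\Sigma_T\int_s^{(s+\varkappa)\wedge T}e^{t-s}dt$. For $\bar a\ne0$ and $\varkappa>0$, the system is flat with $E=\mathcal C$. Accuracy $\varepsilon$ at any fixed confidence therefore takes $\Theta(1/\varepsilon)$ reference paths and query times in total.

## 6 Discussion and Future Work

The two theorems are separated by the conditional independence of the pieces of the path. Memory in the drift can be removed by an equivalent change of measure. Memory in the volatility cannot, and it may record a global feature of the past in every later time interval, where one reference path can read it.

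Our results count measurements at a fixed horizon, and they do not bound the size of the MLP. The reference path in Theorem 2 uses extremely fine scales, so that theorem concerns expressivity rather than a practical algorithm. We do not determine the optimal constants in Theorem 1, or classify the systems whose volatility has memory.

## 7 Proofs

### 7.1 Structure of the Optimal Filter

Put $\tilde a=a_1-(b\circ B)q^{-1}A_1$. The Riccati equation in (2) reads

$$
\dot\Sigma=\tilde a\Sigma+\Sigma\tilde a^\top+P_1-\Sigma P_2\Sigma ,
$$

where $P_1=b\circ b-(b\circ B)q^{-1}(b\circ B)^\top$ and $P_2=A_1^\top q^{-1}A_1$. Both matrices are positive semi-definite, the first being a Schur complement of a Gram matrix.

For $\|y\|_\infty\le R$ the memory and the coefficients are bounded. Dropping the negative terms gives

$$
\tfrac{d}{dt}\big(\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}\big)\le C_R\big(1+\operatorname{tr}\Sigma+\operatorname{tr}\Sigma^{-1}\big).
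$$

Hence $\Sigma(y)$ exists on $[0,T]$, and both $\Sigma$ and $\Sigma^{-1}$ are bounded in terms of $R$.

Define $\Phi$, its inverse $\Psi$, and $N$ by

$$
\dot\Phi=(a_1-HA_1)\Phi,\qquad\dot\Psi=-\Psi(a_1-HA_1),\qquad\dot N=\Psi(a_0-HA_0),
$$

with $\Phi_0=\Psi_0=I$ and $N_0=\mu_0$. Variation of constants gives

$$
\mu_t=\Phi_t\Big(N_t+\int_0^t\Psi_sH(Y_s,S_s)\,dY_s\Big).\tag{6}
$$

We use the pathwise construction of the Itô integral [18], so that (6) defines the same non-anticipative functional under every continuous semimartingale law.

**Lemma 1.** *The law of $Y$ is equivalent to $\mathbb Q$ and has full support in $\mathcal C$.*

*Proof.* Let $\tau_k=T\wedge\inf\{t:|Y_t|+|\mu_t|\ge k\}$. In its own filtration, $Y$ stopped at $\tau_k$ has the bounded drift $A_0+A_1\mu$ and the diffusion matrix $q$. Girsanov's theorem and uniqueness for the driftless equation show that its law is equivalent to $\mathbb Q$ on $\mathcal F^Y_{\tau_k}$. By (6), $\mu$ is continuous under both laws. The events $\{\tau_k=T\}$ therefore increase to a set of full measure under both, which proves equivalence. Full support follows from (A3). ∎

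Let $Ly=(y,u(y))$. This linear operator is bounded on $L^p[0,T]$ for $1\le p\le\infty$. The state $Z=(S,\Phi,\Psi,N)$ satisfies the hypotheses of the next lemma.

**Lemma 2.** *Let $\dot Z_t=f(Z_t,(Ly)_t)$, with $f$ smooth and $Z_0$ fixed, and suppose that $Z$ is bounded on bounded sets of paths. There is a continuous map $k:\mathcal C\to L^\infty[0,T]$, bounded on bounded sets, such that for $\|y\|_\infty,\|y+v\|_\infty\le R$,*

$$
\|Z(y+v)-Z(y)\|_\infty\le C_R\|v\|_{L^1},
$$

$$
\Big|Z_T(y+v)-Z_T(y)-\int_0^Tk_t(y)v_t\,dt\Big|\le C_R\|v\|_{L^2}^2 .
$$

*Proof.* The first bound is Grönwall's inequality. Let $z$ solve $\dot z=\partial_1f\,z+\partial_2f\,Lv$ with $z_0=0$, the derivatives being evaluated along $(Z(y),Ly)$. The difference $Z(y+v)-Z(y)-z$ solves the same linear equation, with $\partial_2f\,Lv$ replaced by a forcing term bounded by

$$
C_R\big(|Z_t(y+v)-Z_t(y)|^2+|(Lv)_t|^2\big).
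$$

The integral of this term is at most $C_R\|v\|_{L^2}^2$, so Grönwall's inequality bounds the difference by the same order.

Finally, $z_T=\int_0^TJ_{T,s}\,\partial_2f\,(Lv)_s\,ds$, where $J$ is the linearized flow. The function $s\mapsto J_{T,s}\partial_2f$ is bounded in terms of $R$ and depends continuously on $y$ in the uniform norm. Since $\nu$ is finite, Fubini's theorem produces a kernel $k(y)$ with the stated properties. ∎

The next lemma uses the integration by parts familiar from robust filtering [19].

**Lemma 3.** *Suppose that the curl vanishes along all paths. Then $F$ has a continuous version on $\mathcal C$. There is a continuous map $\rho:\mathcal C\to L^\infty[0,T]$, bounded on bounded sets, such that*

$$
\Big|F(y+v)-F(y)-\int_0^T\rho_t(y)v_t\,dt\Big|\le C_R\|v\|_{L^2}^2\tag{7}
$$

*whenever $v_T=0$ and $\|y\|_\infty,\|y+v\|_\infty\le R$. If $\rho\equiv0$, then $F(y)$ depends only on $y_T$.*

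*Proof.* Fix $y$, $t>0$ and $x\in\mathbb R^d$. Modify $y$ on shrinking neighbourhoods of $t$, keeping it uniformly bounded, so that its value at $t$ is $x$. By Lemma 2, the modified states at time $t$ converge to $S_t(y)$. Hence $\Omega(x,S_t(y))=0$ for every $x$.

By the Poincaré lemma, the smooth function $V(x,S)=\int_0^1H(sx,S)x\,ds$ satisfies $\partial_xV(\cdot,S_t(y))=H(\cdot,S_t(y))$. Itô's formula for $\Psi_tV(Y_t,S_t)$ turns (6) into

$$
\mu_T=V(Y_T,S_T)+\Phi_T(N_T-\tilde N_T),
$$

where

$$
\tilde N_t=\int_0^t\Big(\dot\Psi V+\Psi\,\partial_SV\,\dot S+\tfrac12\Psi\sum_{j,k}q_{jk}\,\partial_{x_j}\partial_{x_k}V\Big)ds .
$$

Thus $F$ is a smooth function of $(Y_T,Z_T,\tilde N_T)$. Lemma 2, applied to $(Z,\tilde N)$, gives (7). If $\rho\equiv0$, then $F$ has zero derivative along the segment joining any two paths with the same endpoint. ∎

### 7.2 Evaluating Heads by a Decision Tree - Proof of Proposition 1

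Fix a head. A *candidate* is a tuple $((i_1,\beta_1),\dots,(i_r,\beta_r))$ of cells and bits, with $\beta_j=\beta_k$ whenever $i_j=i_k$. Call it *true* if $\omega_{i_j}=\beta_j$ for all $j$. Attach to each candidate the maximum and the least maximizer of

$$
(s_1,\dots,s_r)\mapsto\varphi\big(s_1,\dots,s_r,Y^{\beta_1}_{s_1},\dots,Y^{\beta_r}_{s_r}\big)\quad\text{on }I_{i_1}\times\dots\times I_{i_r}.
$$

These exist by upper semicontinuity, and they can be computed without reading any bit.

Sort the candidates by decreasing maximum, and then by increasing maximizer. The boxes of the true candidates cover $[0,T]^r$, and on each of them the displayed function is the score of $Y^\omega$. The first true candidate therefore determines the answer.

Scan the list, skipping candidates that contradict a bit already read. For each other candidate perform a *trial*: read its unread bits, and stop if it is true. A trial reads at most $r$ bits. Given everything read before, including during earlier heads, it succeeds with probability at least $2^{-r}$. After a success the answer determines the next head, and we repeat the procedure.

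The scheme ends at the $n$-th success. By Chernoff's bound, the probability that this takes more than $2^{r+1}n$ trials is at most

$$
\mathbb P\big(\operatorname{Bin}(2^{r+1}n,2^{-r})<n\big)\le e^{-n/4}.\qquad∎
$$

### 7.3 Resampling One Cell - Proof of Proposition 2

Let $\theta:\mathbb R^d\to\mathbb R^d$ be smooth and compactly supported, with $\theta(x)=x$ for $|x|\le R+1$. Let $Y'$ be obtained from $Y$ by resampling the $i$-th piece given $\mathcal G_m$. Primes denote quantities computed from $Y'$.

Both paths have law $\mathbb Q$. Their difference $v=Y'-Y$ is supported in $I_i$, and $\mathbb E\|v\|_\infty^p\le C_ph^{p/2}$ for all $p\geq 2$. Below, expectations are under $\mathbb Q$, and $O_*(h^\beta)$ denotes a bound in every $L^p$, $p<\infty$, that is uniform in $i$.

In each regime we construct $F^R$ and a bounded continuous map $\Lambda:\mathcal C\to L^\infty[0,T]$. We then set

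$$
\Lambda_{m,i}=h^{-1}\int_{I_i}\Lambda_t(\bar Y)\,dt,
$$

where $\bar Y$ is the linear interpolation of the grid values. By continuity of $\Lambda$, Lebesgue's differentiation theorem and bounded convergence, the step process $\Lambda^m$ converges to $\Lambda(Y)$ in $L^4(dt\otimes\mathbb Q)$. We claim that

$$
\sum_{i=1}^m\mathbb E\big|F^R(Y')-F^R(Y)-h^{\alpha+1/2}\Lambda_{m,i}(\zeta_i'-\zeta_i)\big|^2=o(h^{2\alpha}).\tag{8}
$$

*Step 1: The flat regime.* Set $F^R(y)=F(\theta\circ y)$ and $\Lambda_t(y)=\rho_t(\theta\circ y)\,\partial_x\theta(y_t)$. On $E_R$ we have $\Lambda=\rho\ne0$. By (7) and Taylor's formula for $\theta$,

$$
F^R(Y')-F^R(Y)=\int_{I_i}\Lambda_t(Y)v_t\,dt+O_*(h^2),\qquad\int_{I_i}v_t\,dt=h^{3/2}(\zeta_i'-\zeta_i).
$$

The remainders contribute $O(h^3)$ to (8). By the Cauchy–Schwarz inequality,

$$
\sum_i\mathbb E\Big|\int_{I_i}(\Lambda_t-\Lambda_{m,i})v_t\,dt\Big|^2\le Ch^2\int_0^T\big(\mathbb E|\Lambda_t-\Lambda^m_t|^4\big)^{1/2}dt=o(h^2).
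$$

This proves (8) with $\alpha=1$.

*Step 2: The curved regime.* Evaluate $Z$ along $\theta\circ y$, and put $G(x,Z)=\Psi H(\theta(x),S)$. Then $Z$ is bounded and Lipschitz in time, uniformly in $y$. The function $G$ and its derivatives are bounded for $Z$ in bounded sets. Define

$$
F^R=\Big(\Phi_T\Big(N_T+\int_0^TG(Y_t,Z_t)\,dY_t\Big),\ \Sigma_T\Big).
$$

By (6) and locality of the Itô integral, $F^R=F$ almost surely on $\{\|Y\|_\infty\le R\}$.

For $j<k$, let column $(j,k)$ of $\Lambda_t(y)$ be $\Phi_T(\partial_{x_j}G_k-\partial_{x_k}G_j)(y_t,Z_t)$ in the mean coordinates, and zero in the covariance coordinates. On $E_R$ this equals $\Phi_T\Psi_t\Omega_{jk}(y_t,S_t)$. Thus $\Lambda(y)$ is continuous in $t$, and it is not identically zero for $y\in E_R$.

Lemma 2 gives $\|Z'-Z\|_\infty\le Ch\|v\|_\infty=O_*(h^{3/2})$. We compare the two stochastic integrals on three intervals.

Before $t_{i-1}$ they agree. After $t_i$, the common continuation of $Y$ and $Y'$ is a martingale in their joint filtration. Indeed, the new piece is conditionally independent of $Y$ given its two endpoints. By the Burkholder–Davis–Gundy inequality, the integrals over $[t_i,T]$ differ by $O_*(h^{3/2})$.

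On $I_i$, Taylor's formula and the same inequality give

$$
\int_{I_i}G\,dY=\sqrt h\,G\,\xi_1+h\sum_{j,k}\partial_{x_j}G_k\int_0^1\xi^j\,d\xi^k+O_*(h^{3/2}).
$$

On the right, $G$ and its derivatives are evaluated at $(Y_{t_{i-1}},Z_{t_{i-1}})$. By Itô's formula, the symmetric part of the iterated integral is

$$
\tfrac12\big(\xi^j_1\xi^k_1-q_{jk}(t_{i-1},Y_{t_{i-1}})\big)+O_*(h^{1/2}).
$$

The same expansions hold for $Y'$, with the same $\xi_1$ and the same frozen coefficients. On subtracting, only the antisymmetric parts and the remainders survive. Since the full integrals are bounded in every $L^p$, replacing $\Phi_T'$ by $\Phi_T$ costs $O_*(h^{3/2})$. Hence

$$
F^R(Y')-F^R(Y)=h\,\Lambda_{t_{i-1}}(Y)(\zeta_i'-\zeta_i)+O_*(h^{3/2}).
$$

The remainders contribute $O(h^2)$ to (8). Moreover, $\max_i|\Lambda_{m,i}-\Lambda_{t_{i-1}}(Y)|$ is bounded and tends to zero almost surely, while the $\zeta_i$ are bounded in $L^4$. Replacing $\Lambda_{t_{i-1}}(Y)$ by $\Lambda_{m,i}$ therefore contributes $o(h)$. This proves (8) with $\alpha=1/2$.

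*Step 3: From one cell to the whole path.* Let $g_m$ be the conditional expectation, given $\mathcal G_m$, of

$$
F^R-h^{\alpha+1/2}\sum_i\Lambda_{m,i}\zeta_i .
$$

Apply the Efron–Stein inequality (A2) to this variable, conditionally on $\mathcal G_m$. Then (8) gives (4). Also by (8),

$$
\sum_i\mathbb E|F^R(Y')-F^R(Y)|^2=O(mh^{2\alpha+1})=O(h^{2\alpha}),
$$

so (A2) applied to $F^R$ gives (5). The covariance component of $F^R$ is $\Sigma_T(\theta\circ Y)$, and its eigenvalue bounds were proved in Section 7.1. ∎

### 7.4 Non-Degeneracy of the Cells - Proof of Proposition 3

**Lemma 4.** *For any $\mathcal G_m$-measurable unit vectors $e_{m,i}$,*

$$
\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\ \max_{i\le m}\ \mathbb Q\big(|e_{m,i}\cdot(\zeta_i(Y^1)-\zeta_i(Y^0))|\le\eta\big)=0 .
$$

*Proof.* It suffices to show that every sequence of pairs $(m,i)$ with $m\to\infty$ has a subsequence along which the scalar product converges in law to a variable with no atom at zero. By tightness, we may assume that $(t_{i-1},Y_{t_{i-1}},\xi_1,e_{m,i})$ converges in law to some $(t,x,w,e)$.

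Consider first deterministic convergent values of these four variables. Before conditioning on $\xi_1$, the process $\xi$ has diffusion matrix $q(t_{i-1}+hs,Y_{t_{i-1}}+\sqrt h\,\xi_s)$. These coefficients converge locally uniformly to the constant $q_*=q(t,x)$, so the transition laws converge weakly to Gaussian ones. By (A3), the transition densities over fixed time intervals are bounded and equicontinuous in the terminal point. They therefore converge locally uniformly in that point.

Fix $k$. The density of $(\xi_{1/k},\dots,\xi_{(k-1)/k})$ given $\xi_1$ is a product of transition densities divided by the density of $\xi_1$. It converges pointwise to the corresponding density for a Brownian bridge from $0$ to $w$ with covariance $q_*$. By Scheffé's lemma it converges in total variation.

Let $\zeta^{[k]}$ be the left Riemann sum for $\zeta_i$ with $k$ steps. By the preceding paragraph and Skorokhod's representation, $(e_{m,i},\zeta^{[k]}(Y^0),\zeta^{[k]}(Y^1))$ converges in law to the corresponding triple for two Brownian bridges that are independent given $(t,x,w,e)$.

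Since $\xi$ is a martingale with bounded volatility, $\mathbb E|\zeta_i-\zeta^{[k]}|^2\le C/k$, uniformly in $m$ and $i$. The Riemann sums also converge in probability for the limiting bridges. Letting $k\to\infty$ gives the same convergence in law with $\zeta_i$ in place of $\zeta^{[k]}$.

It remains to inspect the limit, given $(t,x,w,e)$. In the flat regime, $e\cdot\zeta$ is Gaussian with variance $e^\top q_*e/12>0$. In the curved regime, identify $e$ with an antisymmetric matrix. Then $e\cdot\zeta$ lies in the sum of the Wiener chaoses of order at most two. Its second-order part pairs the non-zero matrix $q_*^{1/2}eq_*^{1/2}$ with the areas of a standard bridge, and is non-zero. Diagonalizing this part shows that $e\cdot\zeta$ has no atoms. In both regimes, the difference of two conditionally independent copies has no atom at zero. ∎

**Proof of Proposition 3.** Replacing $(Y^0,Y^1)$ by $(Y^\omega,Y^{1-\omega})$ changes only the signs of the $\Delta_i$. We may therefore take $\omega=0$.

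Since $\Lambda\ne0$ on $E_R$, there are $\kappa,\gamma>0$ such that

$$
\mathbb Q\big(Y^0\in E_R,\ \operatorname{Leb}\{t:|\Lambda_t(Y^0)|_\infty\ge2\kappa\}<3\gamma T\big)\le\delta/3 .
$$

For large $m$, the set $\{t:|\Lambda^m_t-\Lambda_t(Y^0)|_\infty>\kappa\}$ has measure at most $\gamma T$, except on an event of probability $\delta/3$. If $Y^0\in E_R$ and neither exceptional event occurs, at least $2\gamma m$ indices satisfy $|\Lambda_{m,i}|_\infty\ge\kappa$.

Let $e_{m,i}$ be the direction of a longest row of $\Lambda_{m,i}$, or a fixed unit vector if that matrix vanishes. By Lemma 4 and Markov's inequality, there is $\eta_0>0$ such that, for large $m$ and outside an event of probability $\delta/3$, at most $\gamma m$ indices satisfy

$$
|e_{m,i}\cdot(\zeta_i(Y^1)-\zeta_i(Y^0))|\le\eta_0 .
$$

At least $\gamma m$ indices then satisfy $|\Delta_i|_\infty\ge\kappa\eta_0$. ∎

### 7.5 Realizing Estimators by Filterformers

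**Lemma 5.** *Fix any law on $\mathcal C$. Let $\hat\pi$ be a Gaussian-valued Borel function either of $(y_{t_1},\dots,y_{t_n})$ or, when $d=1$, of $(\|y-z\|_\infty,y_{t_1})$. Then $\hat\pi$ is a limit in probability, for $\mathcal W_2$, of Filterformers using the same measurements.*

*Proof.* In the first case, take $A=0$, $a=0$, $U=I$ and $V=0$. Phase 1 then ignores the reference paths and returns the samples divided by $n$.

In the second case, choose the softmax input $(\|y-z\|_\infty,0,0)$, with $U=(0,0,1)^\top$ and $V=(1,1,0)^\top$. Phase 1 returns $(p_1,p_2,p_2y_{t_1})$, where $p_2>0$ and $\log(p_1/p_2)=\|y-z\|_\infty$.

In both cases $\hat\pi$ is a Borel function of the encoding. By separability, we may approximate it in probability by a function with finitely many Gaussian values. Use these values in Phase 3. It remains to approximate in probability a Borel map from the encoding to the vertices of the simplex. Lusin's theorem and the density of MLPs do this, and continuity of Phase 3 completes the proof. ∎

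### 7.6 Reading the Volatility - Proof of Theorem 2

In (3) we have $X_3=X_0+M_1$, and $X_0$ is independent of $Y$. Hence $\pi_T=\mathcal N(M_1,1)$. For $0\le s\le1$,

$$
Y_{2+s}-Y_2=\sigma\beta_s,\qquad\sigma=\sqrt{1+\lambda(M_1)}\in(1,2),
$$

where $\beta$ is a Brownian motion.

**Proof of (i).** The variable $M_1$ is a continuous function of $\sigma\in(1,2)$. By Lemma 5, it suffices to approximate $\sigma$ in probability by functions of $(\|Y-z\|_\infty,Y_2)$.

*Step 1: A boundary with one threshold per scale.* Let $\eta\le1/4$ be the reciprocal of an integer, and put $J=3/\eta$. Let $\ell(s)=\sqrt{2s\log\log(1/s)}$ and $\ell(0)=0$. This function is increasing near zero.

By the law of the iterated logarithm, we can successively choose small numbers $s_0>s_1>\dots>s_J>0$, with $9\ell(s_{j+1})\le\eta\ell(s_j)$, such that the event

$$
\mathcal A=\Big\{\sup_{0<s\le s_0}\frac{\beta_s}{\ell(s)}\le1+\eta\Big\}\cap\bigcap_{j=1}^J\Big\{\max_{s_j\le s\le s_{j-1}}\frac{\beta_s}{\ell(s)}\ge1-\eta\Big\}
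$$

has probability at least $1-\eta$. Let $\psi$ be continuous and non-decreasing on $[0,s_0]$, with $\psi(s_j)=\psi_j:=3-j\eta$ and $\psi=0$ on $[0,s_J]$. Define

$$
\Xi=\max_{0\le s\le s_0}\big(\sigma\beta_s-\psi(s)\ell(s)\big).
$$

On $\mathcal A$, two implications hold for $1\le j\le J$.

- If $\psi_j\le\sigma-4\eta$, then $\Xi\ge\eta\ell(s_j)$. Indeed, at some $s\in[s_j,s_{j-1}]$ we have $\sigma\beta_s\ge(\sigma-2\eta)\ell(s)$, while $\psi(s)\le\sigma-3\eta$.
- If $\psi_j\ge\sigma+3\eta$, then $j<J$ and $\Xi\le\eta\ell(s_j)/3$. Indeed, for $s\ge s_{j+1}$ we have $\sigma\beta_s\le(\sigma+2\eta)\ell(s)\le\psi(s)\ell(s)$. For $s\le s_{j+1}$ we have $\sigma\beta_s\le3\ell(s_{j+1})$.

*Step 2: Decoding.* Suppose that $\mathcal A$ occurs and $|\tilde\Xi-\Xi|<\eta\ell(s_J)/6$. Let $j_*$ be the least $j\in\{1,\dots,J\}$ with $\tilde\Xi\ge\eta\ell(s_j)/2$.

Since $\psi_J=0\le\sigma-4\eta$, this index exists. Since $\psi_1\ge\sigma+3\eta$, it is at least $2$. The two implications give $\psi_{j_*}<\sigma+3\eta$ and $\psi_{j_*-1}>\sigma-4\eta$. Hence

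$$
|\psi_{j_*}-\sigma|\le5\eta .
$$

*Step 3: The reference path.* Let $I=[2,2+s_0]$. Put $g(t)=(\psi\ell)(t-2)$ on $I$, and extend $g$ continuously by constants. For $p\ge1$ define

$$
z^{(p)}_t=g(t)-\big(p-p^2\operatorname{dist}(t,I)\big)_+ .
$$

For each continuous $y$ and all large $p$,

$$
\|y-z^{(p)}\|_\infty-p=\max_{0\le t\le3}\big(y_t-g(t)-\min\{p,\,p^2\operatorname{dist}(t,I)\}\big).
$$

The right-hand side converges to $\max_I(y-g)$. Thus $\tilde\Xi=\|Y-z^{(p)}\|_\infty-p-Y_2$ converges almost surely to $\Xi$. For a sufficiently large deterministic $p$, Step 2 recovers $\sigma$ to within $5\eta$ with probability at least $1-2\eta$. Since $\eta$ can be arbitrarily small, (i) follows. ∎

**Proof of (ii).** Add the sampling times $1/3$, $2/3$ and $1$. Let $\mathcal S$ collect the samples in $[0,1]$, and let $\mathcal I$ collect the at most $n$ subsequent increments.

On $[0,1]$, $Y$ is a Brownian motion. The sampling times cut $[1/3,2/3]$ into at most $n+1$ intervals, of lengths $l_j$. Given $\mathcal S$, the variable $M_1$ is therefore Gaussian with variance

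$$
v\ge\sum_j\frac{l_j^3}{12}\ge\frac1{324(n+1)^2}.
$$

Given $(\mathcal S,M_1)$, the entries of $\mathcal I$ are independent centred Gaussians. Their variances $v_j(M_1)$ satisfy $|(\log v_j)'|\le1$. By the chain rule for relative entropy, the law of $(\mathcal S,\mathcal I,M_1+x)$ has entropy at most

$$
\frac{x^2}{2v}+nx^2,\qquad |x|\le1,
$$

relative to the law of $(\mathcal S,\mathcal I,M_1)$. By Pinsker's inequality, their total variation distance is at most $C_0n|x|$, for an absolute constant $C_0$.

Let $\hat\mu$ be the mean of $\hat\pi$, and put $p=\mathbb P(|\hat\mu-M_1|\le\varepsilon)$. Let $k$ be a positive integer with $3k\varepsilon\le1$. The events

$$
\{|\hat\mu-M_1-3j\varepsilon|\le\varepsilon\},\qquad j=0,\dots,k-1,
$$

are disjoint, and each has probability at least $p-3C_0nk\varepsilon$. Hence $p\le1/k+3C_0nk\varepsilon$. Take $k=\lceil2/\delta\rceil$ and $\varepsilon=c/n$ with $c$ small. The claim follows because $\mathcal W_2(\pi_T,\hat\pi)\ge|\hat\mu-M_1|$. ∎

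## Appendix A Auxiliary Results

**(A1) Erdős–Littlewood–Offord inequality [11].** Let the $\omega_i$ be independent fair bits, and suppose that at least $k$ of the real numbers $x_i$ have modulus at least $\eta$. Then $\sum_i\omega_ix_i$ lies in a given interval of length $l$ with probability at most $(1+l/\eta)k^{-1/2}$.

**(A2) Efron–Stein inequality [20, Theorem 3.1].** Let $V$ be a square-integrable function of independent variables, and let $V^{(i)}$ be its value after resampling the $i$-th variable. Then $\mathbb E|V-\mathbb EV|^2\le\frac12\sum_i\mathbb E|V-V^{(i)}|^2$.

**(A3) Elliptic diffusions.** Let $q$ be as in Assumption 1. The driftless diffusion with diffusion matrix $q$, started at $0$, is unique in law and has full support in $\mathcal C$ [21]. Its transition density satisfies

$$
p(s,x;t,y)+\sqrt{t-s}\,|\nabla_yp(s,x;t,y)|\le C(t-s)^{-d/2}.
$$

The constant depends only on the dimension, the horizon, the ellipticity constant, and the bounds on $q$ and its derivatives [22, Chapters 1 and 9].

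**(A4) Wasserstein distance and moments.** Let $\pi,\hat\pi$ have means $\mu,\hat\mu$ and covariances $\Sigma,\hat\Sigma$, and write $\mathcal W_2=\mathcal W_2(\pi,\hat\pi)$. Then

$$
|\mu-\hat\mu|\le\mathcal W_2,\qquad\|\Sigma-\hat\Sigma\|_{\rm op}\le\mathcal W_2\big(2\|\Sigma\|_{\rm op}^{1/2}+\mathcal W_2\big).
$$

Indeed, an optimal coupling shows that the means, and the standard deviations in any unit direction, differ by at most $\mathcal W_2$.

If both measures are Gaussian, coupling them through the same standard normal vector gives

$$
\mathcal W_2^2\le|\mu-\hat\mu|^2+|\Sigma^{1/2}-\hat\Sigma^{1/2}|^2 .
$$

The matrix square root is Lipschitz on $\{\Sigma\succeq\kappa I\}$ for each $\kappa>0$. Comparisons of this kind appear in the appendix of [1], where they are credited to I. Pinelis.
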